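# Constant-Gap Characterization of Privacy and Participation in Over-the-Air Federated Learning with a Curious Multi-Antenna Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy certificates for over-the-air federated learning (OTA-FL) usually assume that the server sees only a noisy sum. A server with $M$ antennas sees more. We characterize what $K$ clients without shared secrets can hide from such a server when it follows the protocol. For every static or i.i.d. fading channel with finite second moments, the secure aggregation capacity equals an explicit minimum over client partitions, to within $3M\ln(5K)$ nats per channel use at every power. The converse allows arbitrary coding, feedback, and free public discussion. The code uses one long transmission, for which each client needs advance knowledge of only its own channel. Under independent Rayleigh fading with log-SNRs $a_1\ge\dots\ge a_K\ge0$, the capacity is $\min\{a_K,\sum_{k>M}a_k/(K-1)\}$ to within $4\ln K+8$ nats, for every $M$.

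The same partitions divide the clients into clusters that govern record-level differential privacy. In high dimension, at high spectral efficiency, and with enough records per cluster, the minimax squared error of private summation is a trusted curator's error times the number of clusters. This holds up to constant factors in the error and a logarithmic factor in the number of channel uses.

## 1. Introduction

Federated learning trains a model from sums of client updates (McMahan et al., 2017). In OTA-FL the wireless channel forms these sums itself (Amiri & Gündüz, 2020). One draw of receiver noise then masks all clients at once, so the channel can replace the trusted curator of differential privacy (Liu & Simeone, 2020).

The CARES paper (Anonymous, n.d.) certifies privacy, participation, and convergence jointly for one such scheme, truncated channel inversion. Its authors identify two limits of the certificate. It covers the aggregate transcript but no richer physical-layer observation, and multi-antenna receivers are left to future work. Also, when the certificate fails, a different scheme might still succeed. We therefore ask: *if the server keeps everything its antennas receive, which clients can be aggregated privately by any protocol, at what rate, and with what error?*

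Our answer depends on how much the clients' signals overlap at the receiver. For a partition of the clients, add the information that each part would deliver alone and subtract the information that the parts deliver together. The difference is lost in superposition. We show that, up to an additive gap, the clients can use all of this lost information for secrecy and can obtain no more.

Prior work shows that extra antennas increase the leakage of linear OTA schemes (Liu et al., 2023). Other guarantees trust the base station (Liang et al., 2025) or use coordinated noise against an outside eavesdropper (Maßny & Wachter-Zeh, 2022). Secure aggregation (Bonawitz et al., 2017) has known information-theoretic limits when keys or private links are available (Zhao & Sun, 2022; Yi et al., 2026; Sun, 2026).

The closest results concern untrusted receivers without keys. Vatedka et al. (2015) obtain rates within a constant of capacity for two clients and one antenna. Richter et al. (2015) give achievable weak-secrecy rates for a multi-antenna relay. Hayashi (2018) defines the secure modulo-sum capacity, determines it for channels with a group symmetry, and gives a lower bound for other channels. We know of no matching bounds for general multi-antenna Gaussian channels, even for the high-SNR slope.

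Several ingredients are borrowed. Our partition formula is the multivariate mutual information of secret-key agreement (Csiszár & Narayan, 2004; Chan et al., 2015), and its clusters are those of Chan et al. (2016). Decoding a sum through a common linear map follows Körner & Marton (1979) and Nazer & Gastpar (2011). We also use noise-level quantization (Avestimehr et al., 2011), the random-binning method of Yassaee et al. (2014), and the collision argument of the leftover hash lemma (Impagliazzo et al., 1989). Independence given a public transcript is a standard tool in privacy lower bounds (McGregor et al., 2010). Our contributions are:

- A constant-gap formula for keyless secure aggregation over every static or i.i.d. multi-antenna Gaussian channel with finite second moments.
- One noninteractive code that simultaneously protects every client set whose overlap exceeds the rate by that gap. Its analysis rests on an entropy bound that holds uniformly over all linear combinations of rounded signals.
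- Bounds on private summation error that match in the regime stated in the abstract, and a resulting convergence bound with no truncation term.
- A closed form for heterogeneous Rayleigh fading with mean SNRs of at least one, with a gap independent of $M$.

## 2. System Model and Constant-Gap Characterization

There are $K\ge2$ single-antenna clients and a server with $M$ antennas. When the set $A$ is active, the server receives

$$\mathbf y_t=\sum_{k\in A}\mathbf h_{k,t}s_{k,t}+\mathbf z_t,\qquad \mathbf z_t\sim\mathcal{CN}(0,I_M),\quad t=1,\dots,N.\tag{1}$$

Each client obeys $\sum_t|s_{k,t}|^2\le N$, with its power absorbed into its channel. The matrices $\mathbf H_t=[\mathbf h_{1,t},\dots,\mathbf h_{K,t}]$ are i.i.d. with finite second moments. Their law is otherwise arbitrary, and a fixed matrix is allowed. Logarithms are natural.

Clients have independent private coins. A general protocol may use public randomness, advance knowledge of all channels, noiseless feedback, and free public messages. The transcript $\mathcal T$ contains all this public information and every $\mathbf y_t$. Appendix A gives the details.

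**Secure aggregation.** Client $k$ holds $x_k\in\mathbb F_q^d$ with $q$ prime, and the rate is $d\ln q/N$. A protocol is *$\epsilon$-correct* if, on every input, the server outputs $\sum_{k\in A}x_k$ with probability at least $1-\epsilon$.

It *$\epsilon$-protects* $S\subseteq A$ if any two inputs that agree outside $S$ and have the same sum over $S$ give views within total variation $\epsilon$. Here the view is $\mathcal T$ together with the inputs and coins of all clients outside $S$. For $|S|\ge2$, the capacity $C(S)$ is the supremum of rates at which the active set $S$ can be aggregated and protected with $\epsilon\to0$ as $N\to\infty$.

**Private summation.** The clients hold $n$ records in total, each a vector in $\mathbb R^d$ of norm at most $G$. The error of a protocol is its worst-case expected squared Euclidean error in estimating their sum.

A protocol is *$(\rho,\delta)$-private* if, on every dataset, $\mathcal T$ is within total variation $\delta$ of the output of one fixed mechanism satisfying $\rho$-zero-concentrated differential privacy (zCDP; Bun & Steinke, 2016). Neighboring datasets differ in one record. A trusted curator using the Gaussian mechanism has error $2dG^2/\rho$.

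### 2.1. Overlap and Clusters

Let $\mathbf H_A$ contain the columns indexed by $A$, and put

$$f(A)=\mathbb E\ln\det(I+\mathbf H_A\mathbf H_A^*).$$

The *overlap* of $S$ is

$$\Gamma(S)=\min_{\mathcal P}\frac{\sum_{A\in\mathcal P}f(A)-f(S)}{|\mathcal P|-1},\tag{2}$$

where $\mathcal P$ ranges over partitions of $S$ into at least two nonempty parts. Separating one client shows that $\Gamma(S)\le f(\{k\})$ for each $k\in S$.

For $r>0$, let $\mathcal P_r$ minimize $\sum_{A\in\mathcal P}(f(A)-r)$ over all partitions of the $K$ clients, with ties broken toward fewer parts. We call its parts the *clusters at level $r$* and write $\kappa(r)$ for their number. Comparing $\mathcal P_r$ with its refinements and with the one-part partition gives

$$\Gamma(A)\ge r\quad(A\in\mathcal P_r,\ |A|\ge2),\qquad \sum_{A\in\mathcal P_r}f(A)-f([K])\le(\kappa(r)-1)r.\tag{3}$$

### 2.2. Constant-Gap Characterization

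**Theorem 2.1 (Multi-Antenna OTA Characterization).** *Let $\Delta=3M\ln(5K)$. The constants $c>0,q_0,N_0,d_0$ below depend only on the channel law and on $R$ or $r$.*

**Participation.**

*(a) For every $S$ with $|S|\ge2$,*

$$|C(S)-\Gamma(S)|\le\Delta.\tag{4}$$

*(b) Fix $R>0$. Let $N\ge N_0$, let $q\in[q_0,e^{cN}]$ be prime, and let $d\ln q\le NR$. Algorithm 1 is $e^{-cN}$-correct for every active set whose members satisfy $f(\{k\})\ge R+\Delta$. It simultaneously $e^{-cN}$-protects every subset $S$ of that set with $\Gamma(S)\ge R+\Delta$.*

**Privacy.** *Fix $r>0$ and $0<\rho\le d/16$.*

*(c) Suppose $d\ge32$, $\delta\le1/32$, and every cluster at level $r$ holds at least $\sqrt{d/(16\rho)}$ records. Every $(\rho,\delta)$-private protocol with*

$$N\le\frac{d}{8(r+\Delta)}\qquad\text{has error at least}\qquad\frac{\kappa(r)}{128}\cdot\frac{dG^2}{\rho}.\tag{5}$$

*(d) Suppose $\Delta<r\le\min_kf(\{k\})$ and $d\ge d_0$. There is a noninteractive $(\rho,Ke^{-cN})$-private protocol with*

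$$N=\left\lceil\frac{d\ln(80Kn\sqrt d)}{r-\Delta}\right\rceil\qquad\text{and error at most}\qquad6\kappa(r)\cdot\frac{dG^2}{\rho}.\tag{6}$$

When both privacy statements apply and $r\ge2\Delta$, their channel budgets differ by a factor $O(\ln(Knd))$. At that resolution, the channel is worth $\kappa(r)$ separate trusted curators, one for each cluster. The endpoints $\kappa=1$ and $\kappa=K$ correspond to central privacy and to every client adding its own noise. The bound (5) is due to privacy alone, because public messages are free.

**Corollary 2.2 (Convergence).** *Let $F$ be an $L$-smooth average of $n$ record losses whose gradients have norm at most $G$, with $F\ge F^\star$. Under the conditions of (d), $T$ uses of that protocol give a $(\rho,TKe^{-cN})$-private algorithm in which all clients participate and*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w^t)\|^2\le\frac{2L[F(\mathbf w^0)-F^\star]}{T}+\frac{6\kappa(r)dG^2T}{\rho n^2}.\tag{7}$$

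### 2.3. Feasibility and Impossibility

Give the clients weights $p_k$ summing to one. Suppose a fixed set must be securely aggregated at rate $R$ while the others stay silent, and the dropped weight must not exceed $\tau$. Define

$$\mathcal F(r,\tau)=\Big\{S:\ |S|\ge2,\ \ \Gamma(S)\ge r,\ \ \sum_{k\notin S}p_k\le\tau\Big\}.$$

By Theorem 2.1, the target is achievable if $\mathcal F(R+\Delta,\tau)\neq\emptyset$. If $\mathcal F(R-\Delta,\tau)=\emptyset$, no protocol in our model achieves it with vanishing error and leakage. This excludes all adaptive scaling, power control, beamforming, and coding rules at once.

## 3. Algorithm

Aligning all signals at $M$ antennas is generally impossible. Instead, each client transmits a nearly Gaussian signal and carries its input in a hash of that signal's rounded image at the receiver.

**Labels.** For one channel use, draw $s_k\sim\mathcal{CN}(0,1/2)$. Round each real coordinate of $\sqrt K\,\mathbf h_ks_k$ to an adjacent integer, independently and without bias. The resulting *label* is

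$$W_k=\sqrt K\,\mathbf h_ks_k+e_k,\qquad\mathbb E[e_k\mid \mathbf h_k,s_k]=0,\quad\mathbb E[e_ke_k^*\mid \mathbf h_k,s_k]\preceq\tfrac12I.\tag{8}$$

We regard it as a vector in $\mathbb Z^m$ with $m=2M$. The code replaces a label by zero if any entry exceeds a large constant $B$ in magnitude.

**Hashing.** The public randomness is a uniform matrix $\Phi\in\mathbb F_q^{(J+d)\times mN}$ and independent uniform offsets $b_k\in\mathbb F_q^{J+d}$. The first $J$ rows of $\Phi$ correct errors, and the last $d$ carry data.

**Algorithm 1: Aggregation by hashed labels**

1. Client $k$ samples $(s_k^N,W_k^N)$ from the law above, given its own channels and conditioned on $\Phi W_k^N=b_k+(0,x_k)$.
2. It transmits $s_k^N$. It sends zero if the conditioning event is impossible or the energy exceeds $N$.
3. The server finds the most likely label sum $U^N=\sum_{k\in A}W_k^N$ given $\mathbf y^N$, under the unconditioned law, among those whose first $J$ hash symbols match those of $\sum_{k\in A}b_k$.
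4. It outputs the last $d$ symbols of $\Phi U^N-\sum_{k\in A}b_k$.

All clients use the same hash, so secrecy can fail through any linear relation among their labels. The next result reduces secrecy to an entropy bound on these relations. Write $\mathsf H$, $\mathsf h$, and $\mathsf I$ for entropy, differential entropy, and mutual information. Let $\mathbf y_A$ be the single-use output when only $A$ transmits. For a subspace $V\subseteq\mathbb R^S$, let $VW$ denote the collection $(\sum_kv_kW_k)_{v\in V}$.

**Proposition 3.1 (Coding guarantee).** *Let $W_k\in\mathbb Z^m$ be any labels with finite second moments, computed from $(\mathbf h_k,s_k)$ and private coins. Fix $0<R<\xi-2\beta$, and consider the conditions*

1. *$\mathsf H(W_k\mid\mathbf H)\ge\xi$ for every $k\in A$;*
2. *$\mathsf H(\sum_{k\in A}W_k\mid\mathbf y_A)\le\beta$;*
3. *$\mathsf H(VW\mid\mathbf y_S,\mathbf H)\ge(\dim V-1)\xi$ for every subspace $V\subseteq\mathbb R^S$ containing $\mathbf 1$.*

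*There are $B,c,q_0,N_0$ such that the following holds for $N,q,d$ as in Theorem 2.1(b) and a suitable $J$. Algorithm 1 is $e^{-cN}$-correct for every $A$ satisfying 1 and 2, and it $e^{-cN}$-protects every $S\subseteq A$ satisfying 3.*

## 4. Rayleigh Fading

For independent Rayleigh channels, labels formed from one antenna suffice, although the server observes all $M$. This removes $M$ from the gap.

**Theorem 4.1 (Heterogeneous Rayleigh fading).** *Let the $\mathbf h_k\sim\mathcal{CN}(0,e^{a_k}I_M)$ be independent. Number the $\nu\ge2$ clients of $S$ so that $a_1\ge\dots\ge a_\nu\ge0$, and put*

$$\Lambda(S)=\min\Big\{a_\nu,\ \frac1{\nu-1}\sum_{k>M}a_k\Big\}.\tag{9}$$

*Then $|C(S)-\Lambda(S)|\le4\ln K+8$.*

The first term is the usual limit set by the weakest client. The second shows that the antennas remove the contribution of the $M$ strongest clients. With equal SNRs, the high-SNR slope is exactly $(\nu-M)_+/(\nu-1)$. It is positive precisely when the protected clients outnumber the antennas.

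Dropping weak clients can therefore lower the secure rate. Table 1 evaluates (9) for ten clients with log-SNR $a$ and thirty with log-SNR $a/2$. With one antenna, dropping the weak clients doubles the slope. With eight, it nearly halves it.

*Table 1. The limit of $C(S)/a$ as $a\to\infty$.*

| Antennas $M$ | Ten strong clients | All forty clients |
|---|---|---|
| 1 | $1$ | $1/2$ |
| 8 | $2/9$ | $17/39$ |
| 16 | $0$ | $4/13$ |
| 40 | $0$ | $0$ |

## 5. Conclusion

The overlap $\Gamma$ determines, within a gap independent of power and fading law, how fast a client set can be aggregated in secret from a multi-antenna server. Feedback and public discussion improve on a single transmission by at most $2\Delta$ nats per channel use. Under the conditions of Theorem 2.1, the associated clusters also determine the cost of differential privacy. Efficient codes and the capacity at rates below the gap remain open.

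## References

Amiri, M. M. and Gündüz, D. Federated learning over wireless fading channels. *IEEE Trans. Wireless Commun.*, 2020.

Anonymous. Certified characterization of privacy, participation, and convergence in over-the-air federated learning. Manuscript submitted to ICML, n.d.

Avestimehr, A. S., Diggavi, S. N., and Tse, D. N. C. Wireless network information flow: A deterministic approach. *IEEE Trans. Inf. Theory*, 2011.

Bonawitz, K. et al. Practical secure aggregation for privacy-preserving machine learning. In *CCS*, 2017.

Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

Canonne, C., Kamath, G., and Steinke, T. The discrete Gaussian for differential privacy. In *NeurIPS*, 2020.

Chan, C., Al-Bashabsheh, A., Ebrahimi, J. B., Kaced, T., and Liu, T. Multivariate mutual information inspired by secret-key agreement. *Proc. IEEE*, 2015.

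Chan, C., Al-Bashabsheh, A., Zhou, Q., Kaced, T., and Liu, T. Info-clustering: A mathematical theory for data clustering. *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, 2016.

Csiszár, I. and Narayan, P. Secrecy capacities for multiple terminals. *IEEE Trans. Inf. Theory*, 2004.

Hassibi, B. and Hochwald, B. M. How much training is needed in multiple-antenna wireless links? *IEEE Trans. Inf. Theory*, 2003.

Hayashi, M. Secure modulo sum via multiple access channel. arXiv:1812.10862, 2018.

Impagliazzo, R., Levin, L. A., and Luby, M. Pseudo-random generation from one-way functions. In *STOC*, 1989.

Körner, J. and Marton, K. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inf. Theory*, 1979.

Liang, H., Wen, H., Wu, K., and Xing, H. Differential privacy as a perk: Federated learning over multiple-access fading channels with a multi-antenna base station. arXiv:2510.23463, 2025.

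Liu, D. and Simeone, O. Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control. *IEEE J. Sel. Areas Commun.*, 2020.

Liu, H., Yan, J., and Zhang, Y.-J. A. Differentially private over-the-air federated learning over MIMO fading channels. arXiv:2306.10982, 2023.

Maßny, L. and Wachter-Zeh, A. Secure over-the-air computation using zero-forced artificial noise. arXiv:2212.04288, 2022.

McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. The limits of two-party differential privacy. In *FOCS*, 2010.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

Nazer, B. and Gastpar, M. Compute-and-forward: Harnessing interference through structured codes. *IEEE Trans. Inf. Theory*, 2011.

Richter, J., Scheunert, C., Engelmann, S., and Jorswieck, E. A. Weak secrecy in the multiway untrusted relay channel with compute-and-forward. *IEEE Trans. Inf. Forensics Secur.*, 2015.

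Sun, H. The capacity of interactive secure summation. arXiv:2610.29954, 2026.

Vatedka, S., Kashyap, N., and Thangaraj, A. Secure compute-and-forward in a bidirectional relay. *IEEE Trans. Inf. Theory*, 2015.

Yassaee, M. H., Aref, M. R., and Gohari, A. Achievability proof via output statistics of random binning. *IEEE Trans. Inf. Theory*, 2014.

Yi, L., Zhu, J., Wan, K., and Tang, X. The capacity of information-theoretic secure aggregation in federated learning. arXiv:2606.07277, 2026.

Zhao, Y. and Sun, H. Secure summation: Capacity region, groupwise key, and feasibility. arXiv:2205.08458, 2022.

## A. Model Details and Standard Facts

The inputs, channels, noises, public randomness, and private coins are mutually independent. The server's coins count as public randomness. The active set is public and does not depend on the data.

Before, between, and after channel uses, parties may post finitely many discrete public messages. Each client signal or message is a function of that client's input, its coins, and the public history. Clients have no other links or observations. All parties follow the protocol.

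**Lemma A.1 (Uncorrelated noise; cf. Hassibi & Hochwald, 2003).** *Let $u$ be circular complex Gaussian with covariance $\Sigma\succ0$. Let $e$ have mean zero and be uncorrelated with $u$, with $\mathbb Eee^*\preceq Q$ and $Q\succ0$. Then $\mathsf I(u;Du+e)\ge\ln\det(I+Q^{-1}D\Sigma D^*)$.*

*Proof.* The linear estimator designed for noise covariance $Q$ has error covariance at most $(\Sigma^{-1}+D^*Q^{-1}D)^{-1}$. Apply the Gaussian maximum-entropy bound to that error. □

**Lemma A.2 (Continuity).** *Let $X$ take at most $e^\ell$ values. If the laws of $Y$ and $Y'$ given each value of $X$ are within total variation $\epsilon$, then $\mathsf H(X\mid Y)\ge\mathsf H(X\mid Y')-\ln2-\epsilon\ell$.*

*Proof.* Couple $Y$ and $Y'$ so that the indicator $E$ of $Y\ne Y'$ has mean at most $\epsilon$. Then $\mathsf H(X\mid Y')\le\ln2+\mathsf H(X\mid Y',E)\le\ln2+\epsilon\ell+\mathsf H(X\mid Y,E)$. □

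## B. Entropy Bounds for the Labels

This appendix concerns the untruncated labels (8).

**Lemma B.1 (One combination).** *For all nonzero real numbers $(v_k)_{k\in A}$, $\ \mathsf H(\sum_{k\in A}v_kW_k\mid\mathbf H)\ge f(A)$.*

*Proof.* Fix $\mathbf H$ and number $A$ so that $|v_1|\ge|v_2|\ge\cdots$. Put $Z=\sum_kv_kW_k$ and $Q_k=I+\sum_{j>k}\mathbf h_j\mathbf h_j^*$. Given $(s_j,W_j)_{j<k}$, observing $Z$ is equivalent to observing

$$\mathbf h_ks_k+\sum_{j>k}\frac{v_j}{v_k}\mathbf h_js_j+\frac1{\sqrt K}\sum_{j\ge k}\frac{v_j}{v_k}e_j.$$

All summands have mean zero and are uncorrelated. Since $|v_j/v_k|\le1$, the last two sums together have covariance at most $Q_k/2$. Lemma A.1 gives

$$\mathsf I\big(s_k;Z\mid(s_j,W_j)_{j<k}\big)\ge\ln(1+\mathbf h_k^*Q_k^{-1}\mathbf h_k)=\ln\det Q_{k-1}-\ln\det Q_k.$$

By the chain rule, $\mathsf H(Z)$ is at least the sum of the left sides. The right sides sum to $\ln\det Q_0$. Average over $\mathbf H$. □

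**Lemma B.2 (All combinations).** *If $\mathbf 1\in V\subseteq\mathbb R^S$, then $\mathsf H(VW\mid\mathbf y_S,\mathbf H)\ge(\dim V-1)\Gamma(S)$.*

*Proof.* We may assume $p=\dim V\ge2$. Write a basis of $V$ as a matrix in reduced row echelon form, and let $Z_i$ be the combination given by row $i$. No column is zero, because $\mathbf 1\in V$. Let $A_i$ contain the columns whose last nonzero entry is in row $i$. Each $A_i$ contains a pivot, so these sets form a partition of $S$ into $p$ nonempty parts.

The variables $Z_{i+1},\dots,Z_p$ depend only on the labels in $A_{i+1}\cup\dots\cup A_p$. Given those labels, $Z_i$ is a known shift of a combination of the labels in $A_i$ with nonzero coefficients. Labels are independent given $\mathbf H$, so Lemma B.1 yields

$$\mathsf H(VW\mid\mathbf H)=\sum_i\mathsf H(Z_i\mid Z_{i+1},\dots,Z_p,\mathbf H)\ge\sum_if(A_i).$$

Also $\mathsf I(VW;\mathbf y_S\mid\mathbf H)\le\mathsf I(s_S;\mathbf y_S\mid\mathbf H)\le f(S)$. Subtract and use (2). □

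**Lemma B.3 (The sum).** *For every $A$, $\ \mathsf H(\sum_{k\in A}W_k\mid\mathbf y_A)\le M\ln(14K)$.*

*Proof.* Put $U=\sum_{k\in A}W_k$. Each real coordinate of $U-\sqrt K\mathbf y_A=\sum_ke_k-\sqrt K\mathbf z$ has variance at most $3K/4$. Let $D$ be independent and uniform on the centered unit cube. Then

$$\mathsf H(U\mid\mathbf y_A)=\mathsf h(U+D\mid\mathbf y_A)\le M\ln\!\big(2\pi e(3K/4+1/12)\big)\le M\ln(14K).\qquad\square$$

## C. Proofs of the Main Characterization

### C.1. The Coding Guarantee

**Truncation and parameters.** Let $\widetilde W_k$ be the label truncated at $B$. The labels have finite entropy, so $\sum_k\mathsf H(W_k-\widetilde W_k)\to0$ as $B\to\infty$. Truncation changes each entropy in Proposition 3.1 by at most this amount, uniformly in $V$. After slightly decreasing $\xi$ and increasing $\beta$, we may therefore assume that labels are bounded by $B$ and still $R<\xi-2\beta$.

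Set $\zeta=(\xi-2\beta-R)/5$, $J=\lceil N(\beta+2\zeta)/\ln q\rceil$, and $J'=J+d$. Take $q>K!(2B)^K$ and $\ln q\le\zeta N$. Then

$$J'\ln q\le N(\xi-\beta-2\zeta).\tag{10}$$

Below, *negligible* means exponentially small in $N$, uniformly in $q$ and in the inputs.

**An equivalent experiment.** Let the clients draw $(s_k^N,W_k^N)$ without conditioning and transmit $s_k^N$. Define the offsets by $b_k=\Phi W_k^N-(0,x_k)$.

By condition 1 and a Chernoff bound, the realized $W_k^N$ has probability at most $e^{-N(\xi-\zeta)}$ given $\mathbf H^N$, except with negligible probability. A uniform linear map to $\mathbb F_q^{J'}$ sends a source with point masses at most $\pi$ to within average total variation $\sqrt{q^{J'}\pi}$ of uniform, by the leftover hash lemma. By (10) and independence across clients, the offsets are thus negligibly far from uniform given $(\Phi,\mathbf H^N)$.

Given $(\Phi,\mathbf H^N,b)$, the samples have exactly the law in step 1 of Algorithm 1. The energy limit fails with negligible probability, because $\mathbb E|s_k|^2=1/2$. So it suffices to analyze this experiment.

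**Correctness.** By condition 2 and a Chernoff bound, the true $U^N$ has conditional probability at least $e^{-N(\beta+\zeta)}$ given $\mathbf y_A^N$, except with negligible probability. At most $e^{N(\beta+\zeta)}$ candidates are that likely. They are distinct modulo $q$, since $q>2KB$. Each false candidate passes the $J$ checks with probability $q^{-J}\le e^{-N(\beta+2\zeta)}$. A union bound gives correctness.

**Secrecy.** Fix $S$ and put $\nu=|S|$, $U=\sum_{k\in S}W_k$, and $E=(\mathbf H,\mathbf y_S,U)$. The output $\mathbf y_A$ adds to $\mathbf y_S$ the signals of $A\setminus S$, which are independent of $(U,\mathbf y_S)$ given $\mathbf H$. Conditioning on those clients' signals and labels in condition 2 gives $\mathsf H(U\mid\mathbf y_S,\mathbf H)\le\beta$. Condition 3 then implies

$$\mathsf H(VW\mid E)\ge(\dim V-1)(\xi-\beta)\qquad(\mathbf 1\in V,\ \dim V\ge2).$$

Let $\mathcal V$ be the family of orthogonal complements of sets of zero-sum integer vectors in $[-2B,2B]^S$. It is finite and does not depend on $N$ or $q$. Fix $E^N$. Call a label array $w=(w_k)_{k\in S}$ *typical* if, for every $V\in\mathcal V$,

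$$\Pr(VW^N=Vw\mid E^N)\le e^{-N(\dim V-1)(\xi-\beta-\zeta)}.\tag{11}$$

By a Chernoff bound, the realized array is typical except with negligible probability. Let $\mu$ be the conditional law of the array restricted to typical values, and let $|\mu|\le1$ be its mass.

Take $w,w'$ in the support of $\mu$. The $\nu\times mN$ matrix $w-w'$ has zero column sums. The orthogonal complement $V$ of its column span belongs to $\mathcal V$ and satisfies $Vw=Vw'$. Its real rank is $\nu-\dim V$. Every minor is smaller than $q$ in magnitude, so its rank over $\mathbb F_q$ is the same. Hence

$$\Pr_\Phi(\Phi w_k=\Phi w_k'\ \text{for all }k)=q^{-J'(\nu-\dim V)}.$$

Let $\mu_\Phi$ be the image of $\mu$ under $w\mapsto(\Phi w_k)_k$. It is supported on the $Q=q^{J'(\nu-1)}$ tuples with sum $\Phi U^N$. Group the pairs $(w,w')$ by $V$ and apply (10) and (11):

$$Q\,\mathbb E_\Phi\sum_v\mu_\Phi(v)^2\le|\mu|^2+\sum_{V\in\mathcal V,\ \dim V\ge2}\big(q^{J'}e^{-N(\xi-\beta-\zeta)}\big)^{\dim V-1}\le|\mu|^2+|\mathcal V|e^{-N\zeta}.$$

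By Cauchy–Schwarz, the expected $\ell_1$ distance between $\mu_\Phi$ and the uniform measure of mass $|\mu|$ on those tuples is at most $(|\mathcal V|e^{-N\zeta})^{1/2}$.

Thus, given $(\Phi,E^N)$, the offsets $(b_k)_{k\in S}$ are on average negligibly far from uniform subject to

$$\sum_{k\in S}b_k=\Phi U^N-\Big(0,\sum_{k\in S}x_k\Big).$$

This law depends on the inputs in $S$ only through their sum, and $(\Phi,E^N)$ does not depend on the inputs. The rest of the view can be generated from these variables and the inputs outside $S$. This proves Proposition 3.1. □

### C.2. Information Hidden by Superposition

**Lemma C.1 (Noise splitting).** *Consider any protocol with active set $S$, partitioned into $A_1,\dots,A_p$ with $p\ge2$. Let $\Omega_i$ be the inputs and coins of $A_i$, and suppose the $\Omega_i$ are independent. Put $m_*=\max_{i\ge2}\min\{M,|A_i|\}$. There is an enlarged transcript $\mathcal T^+$, given which the $\Omega_i$ are independent, such that*

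$$\mathsf I(\Omega;\mathcal T^+\mid\mathcal T)\le N\Big[\sum_if(A_i)-f(S)+3(p-1)m_*\ln(2K)\Big].\tag{12}$$

*Proof.* Put $\pi_i=K^{-2}$ for $i\ge2$ and $\pi_1=1-(p-1)K^{-2}$. Write $\mathbf z_t=\sum_i\mathbf z_{i,t}$ with independent $\mathbf z_{i,t}\sim\mathcal{CN}(0,\pi_iI)$. Let $\mathcal T^+$ also contain every

$$\mathbf y_{i,t}=\mathbf H_{A_i,t}s_{A_i,t}+\mathbf z_{i,t}.$$

Each new item of $\mathcal T^+$ is generated from the preceding items, at most one $\Omega_i$, and fresh noise. By induction, the $\Omega_i$ remain conditionally independent.

The added information at time $t$ is $w_t=(\mathbf y_{i,t}-\pi_i\mathbf y_t)_{i\ge2}$. Its noise $\omega_t=(\mathbf z_{i,t}-\pi_i\mathbf z_t)_{i\ge2}$ is independent of $\mathbf z_t$. So $\omega^N$ is independent of $(\Omega,\mathcal T)$, which determines all transmitted signals. Therefore

$$\mathsf I(\Omega;\mathcal T^+\mid\mathcal T)=\mathsf h(w^N\mid\mathcal T)-\mathsf h(\omega^N)\le\sum_t\big[\mathsf h(w_t\mid\mathbf y_t,\mathbf H^N)-\mathsf h(\omega_t)\big].$$

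Fix $t$ and $\mathbf H^N$, and put $\theta=1+\mathbb E[\|s_t\|^2\mid\mathbf H^N]$. The input $s_t$ is independent of the current noises and has second-moment matrix at most $\theta I$. Predict $w_t$ from $\mathbf y_t$ with the linear predictor that is optimal for $s_t\sim\mathcal{CN}(0,\theta I)$. The maximum-entropy bound shows that the bracket is at most its value for that Gaussian input. This value is $\mathsf I(s;\mathbf y_1,\dots,\mathbf y_p)-\mathsf I(s;\mathbf y)$, which equals

$$\sum_i\ln\det\Big(I+\frac\theta{\pi_i}\mathbf H_{A_i}\mathbf H_{A_i}^*\Big)-\ln\det(I+\theta\mathbf H_S\mathbf H_S^*).$$

We compare this expression with its value at $\theta=\pi_i=1$ in three steps.

- Each term with $i\ge2$ exceeds its reference value by at most $m_*\ln(K^2\theta)$, since the matrix has rank at most $m_*$.
- Replacing $\pi_1\ge1-1/K$ by $1$ costs at most $(K-1)\ln\frac K{K-1}\le1$.
- The first term minus the last is then $-\ln\det(I+(\theta^{-1}I+\mathbf H_{A_1}\mathbf H_{A_1}^*)^{-1}\mathbf H_{S\setminus A_1}\mathbf H_{S\setminus A_1}^*)$. This is nonincreasing in $\theta$, so it is at most its value at $\theta=1$.

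The average of $\theta$ over time and channels is at most $K+1$. By Jensen's inequality, the average excess is at most $1+(p-1)m_*\ln(K^2(K+1))\le3(p-1)m_*\ln(2K)$. □

### C.3. Participation

Lemmas B.1–B.3 verify Proposition 3.1 with $\xi=R+\Delta$ and $\beta=M\ln(14K)$. Since $2\beta<\Delta$ for $K\ge2$, part (b) follows. Because $\Gamma(S)\le f(\{k\})$ for $k\in S$, it also gives $C(S)\ge\Gamma(S)-\Delta$.

For the converse, fix a partition of $S$ into $p\ge2$ parts and put $\ell=d\ln q$. Give one client in each part an independent uniform input $X_i$, and give all other clients zero. Compare the transcript with the one obtained when a single client holds $\sum_iX_i$. Protection and Lemma A.2 give

$$\mathsf H(X\mid\mathcal T)\ge(p-1)\ell-\ln2-\epsilon p\ell.$$

The server's output and the other inputs determine $X_i$ with error at most $\epsilon$. Conditional independence and Fano's inequality give

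$$\mathsf H(X\mid\mathcal T^+)=\sum_i\mathsf H(X_i\mid\mathcal T^+,X_{-i})\le p(\ln2+\epsilon\ell).$$

The difference of these entropies is at most the right side of (12). Letting $N\to\infty$ and $\epsilon\to0$ yields

$$C(S)\le\frac{\sum_if(A_i)-f(S)}{p-1}+3m_*\ln(2K).\tag{13}$$

Since $m_*\le M$, part (a) follows. □

### C.4. Privacy

Write $\kappa=\kappa(r)$.

**Lower bound.** Put $n_0=\lfloor\sqrt{d/(16\rho)}\rfloor\ge\sqrt{d/(64\rho)}$. Draw independent uniform $\sigma_i\in\{\pm1\}^d$. Set $n_0$ records of cluster $i$ to $G\sigma_i/\sqrt d$ and its other records to zero.

Under $\rho$-zCDP, changing $n_0$ records changes the output law by KL divergence at most $n_0^2\rho$ (Bun & Steinke, 2016). Together with Lemma A.2 and independence, this gives

$$\mathsf I(\sigma;\mathcal T)\le\sum_i\mathsf I(\sigma_i;\mathcal T\mid\sigma_{-i})\le\kappa\big[n_0^2\rho+(1+\delta d)\ln2\big]\le\kappa d/8.$$

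Apply Lemma C.1 to the clusters, or take $\mathcal T^+=\mathcal T$ if $\kappa=1$. By (3), the added information is at most $N\kappa(r+\Delta)\le\kappa d/8$. Thus $\mathsf I(\sigma;\mathcal T^+)\le\kappa d/4$. Pinsker's inequality and independence of the signs imply

$$\sum_{i,j}\mathbb E\big(\mathbb E[\sigma_{ij}\mid\mathcal T^+]\big)^2\le2\sum_{i,j}\mathsf I(\sigma_{ij};\mathcal T^+)\le\kappa d/2.$$

Given $\mathcal T^+$, the clusters are independent, so their posterior variances add. Every estimator therefore has Bayes error at least

$$\frac{n_0^2G^2}{d}\Big(\kappa d-\frac{\kappa d}2\Big)\ge\frac{\kappa dG^2}{128\rho}.$$

This proves (c).

**Upper bound.** Put $\gamma=G/(K\sqrt d)$. Each client divides its local sum by $\gamma$ and rounds to the nearest integer vector. One record changes this vector by at most $2G/\gamma+\sqrt d\le2.5G/\gamma$ in Euclidean norm.

One client in each cluster adds independent discrete Gaussian noise to each coordinate, with parameter $\varsigma^2=(2.5G/\gamma)^2/(2\rho)$. This noise has mean zero and variance at most $\varsigma^2$. It makes an integer query of Euclidean sensitivity $D$ satisfy $D^2/(2\varsigma^2)$-zCDP (Canonne et al., 2020). The list of noisy cluster sums is therefore $\rho$-zCDP.

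Choose a prime $q\in[40Kn\sqrt d,80Kn\sqrt d]$ and run Algorithm 1 with $R=r-\Delta$. For large $d$, part (b) applies. By (3), it protects every cluster with at least two members. Move each cluster's total to one of its members, one cluster at a time. This changes the transcript by at most $Ke^{-cN}$ in total variation. The resulting transcript is a post-processing of the noisy cluster sums, which proves privacy.

The server multiplies the centered representative of its output by $\gamma$. Each coordinate of the noiseless integer total has magnitude at most $2Kn\sqrt d\le q/20$. Wraparound requires noise of magnitude at least $9q/20$ and leaves error at most $11q/20$. It thus inflates the noise by at most $11/9$. Rounding contributes at most $G/2$ in norm. With correct decoding, the error is at most

$$\Big(\frac{11}9\sqrt{\frac{3.125\,\kappa d}\rho}+\frac12\Big)^2G^2\le5.3\,\frac{\kappa dG^2}\rho.$$

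A decoding failure causes squared error at most $q^2G^2$. It has probability at most $e^{-cN}\le q^{-2}$ for large $d$. Since $d/\rho\ge16$, the total is at most $6\kappa dG^2/\rho$. This proves (d). □

### C.5. Convergence

In each round, apply (d) with budget $\rho/T$ to the record gradients and divide the result by $n$. The gradient error $e^t$ satisfies $\mathbb E\|e^t\|^2\le6\kappa dG^2T/(\rho n^2)$. With step size $1/L$, smoothness gives

$$F(\mathbf w^{t+1})\le F(\mathbf w^t)-\frac{\|\nabla F(\mathbf w^t)\|^2}{2L}+\frac{\|e^t\|^2}{2L}.$$

Summing proves (7). The zCDP parameters and the total variation errors each add under adaptive composition. □

## D. Proof for Rayleigh Fading

Let $\psi$ be the digamma function and $\gamma_E<0.58$ Euler's constant. For $x\ge1$ we have $\ln x-\gamma_E\le\psi(x)\le\ln x$. For a standard complex Gaussian $j\times l$ matrix $X$ with $j\le l$, the Wishart determinant formula states that

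$$\mathbb E\ln\det(XX^*)=\sum_{i=0}^{j-1}\psi(l-i).\tag{14}$$

### D.1. Converse

Put $j=\min\{M,\nu\}$. Jensen's inequality gives $f(\{k\})\le a_k+\ln(2M)$. Keep only the $j$ strongest columns, and use (14) with $\prod_{i<j}(1-i/M)\ge j!/j^j\ge e^{-j}$. This gives

$$f(S)\ge\sum_{k\le j}a_k+j(\ln M-2).$$

Apply (13) to the partition into singletons, for which $m_*=1$:

$$C(S)\le\frac{\sum_{k>M}a_k+(\nu-j)\ln M+2.7\nu}{\nu-1}+3\ln(2K)\le\frac{\sum_{k>M}a_k}{\nu-1}+4\ln K+8.$$

This suffices if $\nu\le M$. Otherwise $M<K$, and (13) with $A_1=S\setminus\{\nu\}$ and $A_2=\{\nu\}$ also gives $C(S)\le a_\nu+4\ln(2K)$.

### D.2. Achievability

Assume $\nu>M$, since otherwise $\Lambda(S)=0$. Put $P=\operatorname{diag}(e^{a_k})$, $\mathbf H_S=\widetilde{\mathbf H}P^{1/2}$, and $u=P^{1/2}s$. Let $g^{\mathsf T}$ be the first row of the standard Gaussian matrix $\widetilde{\mathbf H}$. Use the first-antenna labels $W_k=\sqrt Kg_ku_k+e_k$.

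We check Proposition 3.1 with $\xi=\Lambda(S)-2$ and $\beta=\ln(14K)$. Condition 2 is Lemma B.3 for one antenna. Condition 1 follows from Lemma A.1, since $\mathbb E\ln(1+Ke^{a_k}|g_k|^2)\ge a_k$.

For condition 3, let $\dim V=p\ge2$ and $j=\min\{p-1,\nu-M\}$. Choose a real $j\times\nu$ matrix $O$ with orthonormal rows in $V\cap\mathbf 1^\perp$, and put $D=O\operatorname{diag}(g)$. Then $OW/\sqrt K$ equals $Du$ plus conditionally centered noise of covariance at most $I/(2K)$.

Let the columns of $Z$ be an orthonormal basis of $\ker\widetilde{\mathbf H}$. Given $(\mathbf y_S,\mathbf H)$, the vector $u$ is Gaussian with covariance

$$(2P^{-1}+\widetilde{\mathbf H}^*\widetilde{\mathbf H})^{-1}\succeq\tfrac12Z(Z^*P^{-1}Z)^{-1}Z^*.$$

This uses $Y^{-1}\succeq Z(Z^*YZ)^{-1}Z^*$ for $Y\succ0$. By eigenvalue interlacing, the product of the $j$ smallest eigenvalues of $(Z^*P^{-1}Z)^{-1}$ is at least $\prod_{k>\nu-j}e^{a_k}$. Lemma A.1 therefore gives

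$$\mathsf H(VW\mid\mathbf y_S,\mathbf H)\ge j\ln K+\sum_{k>\nu-j}a_k+\mathbb E\ln\det(DZZ^*D^*).\tag{15}$$

Let $\Pi$ project onto $\ker g^{\mathsf T}$. Given $g$, the space $\ker\widetilde{\mathbf H}$ is a uniform $(\nu-M)$-dimensional subspace of this $(\nu-1)$-dimensional space. By unitary invariance, $\det(DZZ^*D^*)/\det(D\Pi D^*)$ has the law of $\det(X_1X_1^*)/\det(XX^*)$. Here $X$ is a standard Gaussian $j\times(\nu-1)$ matrix, and $X_1$ consists of its first $\nu-M$ columns. By (14),

$$\mathbb E\ln\det(DZZ^*D^*)\ge\mathbb E\ln\det(D\Pi D^*)-j(\ln K+\gamma_E).\tag{16}$$

Let $\widehat O$ be $O$ with the extra row $\mathbf 1^{\mathsf T}/\sqrt\nu$. A Schur complement calculation gives

$$\det(D\Pi D^*)=\frac{\det\big(\widehat O\operatorname{diag}(|g_k|^2)\widehat O^{\mathsf T}\big)}{\|g\|^2/\nu}.$$

By Cauchy–Binet, the numerator is a convex combination of products of $j+1$ of the variables $|g_k|^2$. Since $\mathbb E\ln|g_k|^2=-\gamma_E$, its expected logarithm is at least $-(j+1)\gamma_E$. The denominator has expected logarithm at most zero. Combining these bounds with (15) and (16) gives

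$$\mathsf H(VW\mid\mathbf y_S,\mathbf H)\ge\sum_{k>\nu-j}a_k-2j.$$

If $j=p-1$, the sum is at least $(p-1)a_\nu$. Otherwise it equals $\sum_{k>M}a_k\ge(\nu-1)\Lambda(S)$. In both cases the entropy is at least $(p-1)\xi$, which is condition 3. Hence $C(S)\ge\Lambda(S)-2-2\ln(14K)$, and Theorem 4.1 follows. □

## E. Limitations and Scope

The results are information-theoretic, and we report no experiments. The code uses long blocks, and we give no efficient sampler or decoder. Each client must know its own channel vectors for the block in advance, as it would on a known static channel or across measured subcarriers. Achievability assumes the stated antenna count and noise level, with honest pilots.

The gaps are additive, so the capacity bounds are informative mainly at high SNR. They do not determine the capacity when $\Gamma(S)$ is below the gap, which includes Rayleigh fading with at least as many antennas as clients. The matching privacy bounds concern summation under the record-count and rate conditions of Theorem 2.1. Corollary 2.2 is an upper bound only, and we do not claim that its nonconvex rate is optimal.
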